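# Common Feedback of Rate SNR^{2+o(1)} Is Necessary and Sufficient for the Second-Order Feedback Gain of the Two-User Gaussian MAC at Low SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user Gaussian multiple-access channel (MAC) with common rate-limited feedback when the signal-to-noise ratios $P_1,P_2$ tend to zero at a fixed ratio. Perfect feedback then raises the sum-capacity by $(1+o(1))P_1P_2/2$ nats. We show that every fixed fraction below one of this gain is achievable with feedback rate $O(\mathrm{SNR}^2\log(1/\mathrm{SNR}))$, and that every fixed positive fraction requires feedback rate $\Omega(\mathrm{SNR}^2)$. In particular, any fixed positive feedback rate lets both users simultaneously reach their single-user capacities up to $o(\mathrm{SNR}^2)$.

By contrast, the Gaussian evaluation of Belhadj Amor's achievable region gives no sum-rate gain unless the feedback rate exceeds $\frac12\log(1/\mathrm{SNR})-O(1)$. This disproves the conjecture made for that region.

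## I. Introduction

It has been known since Gaarder & Wolf [1] that feedback can enlarge the capacity region of a memoryless MAC. In the scheme of Cover & Leung [2], each transmitter decodes the other's data, and the two then resolve the receiver's list together. Venkataramanan & Pradhan [4] postpone this decoding and meanwhile exploit the correlation between the undecoded messages. For the two-user Gaussian MAC with perfect feedback, Ozarow [3] found the capacity region using a linear scheme in which the transmitters never decode.

Shaviv & Steinberg [5] considered a common feedback link of limited rate $R_{\rm fb}$, over which they send compressed channel outputs to support a Cover-Leung-type scheme. Belhadj Amor [6] enlarged their region by building on [4] instead. For the symmetric Gaussian MAC, [6] conjectures a strict sum-rate improvement whenever the SNR is below $e^{2R_{\rm fb}}-2$ (rates in nats).

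Lapidoth & Wigger [7] adapted Ozarow's scheme to noisy feedback, which can model quantized feedback. With a Gaussian quantizer, their closed-form rate [7, Cor. IV.6] retains the fraction $1-e^{-2R_{\rm fb}}$ of Ozarow's gain at low SNR. We know of no earlier scheme that retains a positive fraction when $R_{\rm fb}$ vanishes with the SNR. At low SNR the gain appears in the second-order term of the capacity, the term that governs the wideband slope [8].

In this paper we determine, up to a logarithmic factor, the feedback rate that this gain requires. It is of order $\mathrm{SNR}^2$, far below even the data rates. Our receiver does not describe the bulk of its outputs. It steers the transmitters so that each message is narrowed down to a short list of about equally likely candidates, *without being decoded*. The two lists keep almost all of the dependence created by about $\mathrm{SNR}^{-2}$ channel uses. A constant number of Ozarow-type steps then converts this dependence into rate.

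Several ingredients are borrowed. The outer code around a finite feedback scheme follows [7]. Our first phase uses a standard soft-covering estimate, as in [13]. The threshold rule in the second phase resembles stop-feedback coding [14], except that our threshold is deliberately too low for decoding. The converse applies known tools: the dependence balance of Hekstra & Willems [9] with Ozarow's artificial noisy observer [10]. See Gohari & Kramer [11] for this combination in general networks, and Kang & Liu [12] for a related bound. The main contribution is the coding scheme.

## II. Channel Model

Logarithms are natural, and $C(x)=\frac12\log(1+x)$. The time-$t$ output is
$$Y_t=X_{1,t}+X_{2,t}+Z_t,$$
with $Z_t$ i.i.d. standard Gaussian. The messages $M_1,M_2$ are independent and uniform, with rates $R_1,R_2$.

Feedback is as in [5], [6]. After time $t$, both transmitters obtain a symbol $F_t\in\mathcal F_t$ that the receiver computes from $Y^t$. At blocklength $n$ the alphabets obey
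$$\prod_{t=1}^n|\mathcal F_t|\le e^{nR_{\rm fb}}.$$
The input $X_{i,t}$ is a function of $(M_i,F^{t-1})$, and $\sum_t\mathsf E X_{i,t}^2\le nP_i$. Achievability refers to vanishing average error probability. Let $C_\Sigma(R_{\rm fb})$ be the supremum of the achievable sum-rates, and let $P_\Sigma=P_1+P_2$.

Without feedback the sum-capacity is $C(P_\Sigma)$. Even with perfect feedback we have $R_i\le C(P_i)$ [3], and
$$C(P_1)+C(P_2)-C(P_\Sigma)=C\Big(\frac{P_1P_2}{1+P_\Sigma}\Big)\le\frac{P_1P_2}{2}.\tag{1}$$
We therefore define the *normalized gain*
$$\Gamma(R_{\rm fb})=\frac{C_\Sigma(R_{\rm fb})-C(P_\Sigma)}{P_1P_2/2}\in[0,1].$$

*Low SNR* means that $P_i=a_iP$, where $a_1,a_2>0$ are fixed and $P\to0$. In this limit Ozarow's perfect-feedback sum-capacity has normalized gain tending to 1.

## III. Achievable Rates and Converse

**Theorem 1 (Achievability).** Fix $a_1,a_2>0$ and $\epsilon\in(0,1)$, and let $P_i=a_iP$. There are $c,P_0>0$ such that, if $P<P_0$ and
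$$R_{\rm fb}\ge c\,P^2\log(1/P),$$
then $\Gamma(R_{\rm fb})\ge1-\epsilon$, and the rate pair
$$\big(C(P_1)-\epsilon P_1P_2,\;C(P_2)-\epsilon P_1P_2\big)$$
is achievable.

**Theorem 2 (Converse).** For all $P_1,P_2>0$ and $R_{\rm fb}\ge0$,
$$C_\Sigma(R_{\rm fb})\le C(P_\Sigma)+\sqrt{2P_1P_2R_{\rm fb}}+R_{\rm fb}.$$
Equivalently, $\Gamma\le\sqrt{8x}+2x$ with $x=R_{\rm fb}/(P_1P_2)$.

**Remark 1.** At low SNR, the least feedback rate that attains a given normalized gain in $(0,1)$ is thus $\Omega(P^2)$ and $O(P^2\log(1/P))$. In particular,
$$\lim_{P\to0}\Gamma(P^{\zeta})=\begin{cases}1,&\zeta<2,\\0,&\zeta>2.\end{cases}$$
We do not know whether the logarithm is necessary.

**Remark 2.** For every fixed $R_{\rm fb}>0$, Theorem 1 determines the whole low-SNR capacity region to second order. It is the rectangle $[0,C(P_1)]\times[0,C(P_2)]$, up to $o(P^2)$ in each coordinate.

## IV. Coding Scheme

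This section proves Theorem 1. We place an outer code around an inner scheme with three phases.

1. The transmitters send random codewords of length about $\gamma^2/(P_1P_2)$, for a small constant $\gamma$. Given the outputs, the two codewords share about $\gamma^2/2$ nats of dependence.
2. With $O(\log(1/P))$ nats of feedback, each codebook is reduced to a list of size about $L$. Almost all of the dependence survives.
3. A constant number of channel uses turns the dependence into almost $\gamma^2/2$ extra nats.

The scheme has parameters $L,T\in\mathbb N$ and $\gamma\in(0,1)$, which do not depend on $P$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $P\to0$ with these parameters fixed. The constant in $O_*(\gamma^j)$ depends only on $L$ and $T$.

### A. The outer code

An *inner scheme* uses public randomness $\Omega$ and finite-valued private variables $U_1,U_2$, all independent. It consists of a fixed finite sequence of steps of three kinds:

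- a use of the channel;
- a *control bit*, sent by one transmitter to the receiver over an imaginary noiseless link;
- a feedback symbol from a finite alphabet.

Transmitter $i$ acts on $\Omega$, $U_i$ and the past feedback. The feedback is a function of the receiver's *view*, which consists of $\Omega$, the past outputs and the past control bits.

Suppose that there are $n_0$ channel uses and $\ell\ge1$ control bits. Let $E_i$ be the expected energy of Transmitter $i$, let $F$ be the entire feedback sequence, and put
$$J=\sum_{t=1}^{n_0}I(U_1U_2;Y_t\mid\text{view before channel use }t).$$

**Lemma 1.** Let $n'\in\mathbb N$, $\bar n=n_0+n'$ and $P_i'=(\bar nP_i-E_i)/n'$. Suppose that $P_i'>0$ and $n'C(P_i')>\ell$ for $i=1,2$, and that $H(F)<\bar nR_{\rm fb}$. Then
$$\bar n\,C_\Sigma(R_{\rm fb})\ge J+n'C(P_1'+P_2').$$

*Proof.* Run $q$ copies of the scheme in parallel, step by step, with independent copies of $\Omega$. The $q$ values of $U_i$ form a codeword of an i.i.d. random outer code. With ideal links the copies are i.i.d. Below, rates are taken within an arbitrarily small slack of the stated values, and $q\to\infty$. We use the Slepian-Wolf and MAC coding theorems [15].

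Each feedback step is compressed, almost losslessly and at fixed length, given the earlier feedback. This takes $qH(F)$ nats in total.

Let $H_s\le\log2$ be the entropy of the $s$-th control bit given the preceding view. The receiver can recover its $q$ copies from a random bin index of $qH_s$ nats. To deliver the index, insert $\lfloor qn'/\ell\rfloor$ channel uses. In them, use a random no-feedback MAC code with powers just below $P_1',P_2'$, at the corner point that gives rate $C(P_i')$ to the sender $i$ of the bit. The index fits because $n'C(P_i')/\ell>1$. All remaining rate carries fresh data, which amounts to
$$n'C(P_1'+P_2')-\sum_sH_s\tag{2}$$
nats per copy.

Each copy is a memoryless MAC from $(U_1,U_2)$ to the final view. A control bit is a function of $(U_1,U_2)$ and the preceding view. By the chain rule, the outer code therefore carries $J+\sum_sH_s$ nats per copy. Adding (2) gives the claimed rate.

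The actual run agrees with the ideal run unless one of finitely many decoding steps fails, which has vanishing probability. A transmitter falls silent if it would exceed its energy budget $q\bar nP_i$. By the law of large numbers this also has vanishing probability. Finally, fix a good realization of the codes and of the public randomness. ∎

### B. Phase 1: creating dependence

Set
$$m=\Big\lceil\frac{\gamma^2}{P_1P_2}\Big\rceil,\qquad\Delta=P^{-2/3},\qquad N_i=\big\lceil e^{mP_i/2+\Delta}\big\rceil,\qquad\tau=\lceil2\Delta\rceil .$$
For each $i$ and each index $k\in\{1,\dots,N_i\}$, the public randomness contains the following independent items:

- a codeword $\mathbf x_i(k)\sim\mathcal N(0,P_iI_m)$;
- fair *check bits* $b_{i,1}(k),\dots,b_{i,\tau}(k)$;
- a *tag*, uniform on $\{1,\dots,\lceil1/P\rceil\}$.

The variable $U_i$ consists of a uniform index $K_i$ and $\tau$ independent fair *private bits*.

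Transmitter $i$ sends $\mathbf X_i=\mathbf x_i(K_i)$, and the receiver observes $\mathbf Y$. We write $p$ for the Gaussian densities of $(\mathbf X_1,\mathbf X_2,\mathbf Y)$, not conditioned on $\Omega$.

**Lemma 2.** Phase 1 contributes $J_1=mC(P_\Sigma)-o(1)$ to $J$.

*Proof.* Define the information densities
$$\imath_i=\log\frac{p(\mathbf Y|\mathbf X_i)}{p(\mathbf Y)},\qquad \imath_{12}=\log\frac{p(\mathbf Y|\mathbf X_1,\mathbf X_2)}{p(\mathbf Y)}.$$
Since $mP^2=O(1)$, their means are $mP_i/2+O(1)$ and $mP_\Sigma/2+O(1)$.

The centered information density of a scalar Gaussian pair with correlation $\rho$ is distributed as $\rho\xi\xi'$, with $\xi,\xi'$ independent standard Gaussians. Here $\rho^2=O(P)$, so each of the three densities satisfies
$$\mathsf E\,e^{\pm\sqrt P(\imath-\mathsf E\imath)}=(1-P\rho^2)^{-m/2}=O(1).\tag{3}$$

We have $J_1=I(K_1K_2;\mathbf Y|\Omega)=mC(P_\Sigma)-I(\Omega;\mathbf Y)$. Jensen's inequality, applied to the codewords that were not sent, gives
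$$I(\Omega;\mathbf Y)\le\mathsf E\log\Big(1+\frac{e^{\imath_1}}{N_1}+\frac{e^{\imath_2}}{N_2}+\frac{e^{\imath_{12}}}{N_1N_2}\Big).$$
For $0<s\le1$ we have $\log(1+\sum_jx_j)\le\sum_jx_j^s/s$. With $s=\sqrt P$ and (3), the right-hand side is $O(P^{-1/2}e^{-\sqrt P\Delta})=o(1)$. ∎

### C. Phase 2: shortening the lists

The receiver gives index $k$ of Transmitter $i$ the weight
$$w_i(k)=\frac1{N_i}\,\frac{p(\mathbf x_i(k)\mid\mathbf Y)}{p(\mathbf x_i(k))}.$$
Let $t_i(k)$ be the integer for which
$$v_i(k):=2^{t_i(k)}w_i(k)\in[1/L,\,2/L).\tag{4}$$

The following is done separately for $i=1,2$, in rounds $s=1,\dots,\tau$.

1. Transmitter $i$ sends a control bit $B_{i,s}$. If the tag of $K_i$ has not yet been announced to it, this bit is $b_{i,s}(K_i)$. Otherwise it is the $s$-th private bit.
2. The receiver appends to the list $\mathcal L_i$ every $k$ with $t_i(k)=s$ whose first $s$ check bits equal $B_{i,1},\dots,B_{i,s}$. It announces the tags of these indices over the feedback link.

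The switch to private bits is the key step. Further check bits would reveal which listed index is the true one. Private bits hide this, and they still carry data of the outer code.

Let $A_i$ be the first position in $\mathcal L_i$ that bears the tag of $K_i$, with $A_i=1$ if there is none. Transmitter $i$ knows $A_i$. We identify listed indices with their positions.

Let $\mathcal O$ be the view after Phase 2, and define
$$\Lambda(k_1,k_2)=\frac{p(\mathbf x_1(k_1),\mathbf x_2(k_2)\mid\mathbf Y)}{p(\mathbf x_1(k_1)\mid\mathbf Y)\,p(\mathbf x_2(k_2)\mid\mathbf Y)}.$$
If both lists are nonempty, let $\pi$ be the distribution on $\mathcal L_1\times\mathcal L_2$ proportional to $v_1(k_1)v_2(k_2)\Lambda(k_1,k_2)$. Let $\pi_1,\pi_2$ be its marginals, and put
$$\chi^2=\sum_{k_1,k_2}\frac{\big(\pi(k_1,k_2)-\pi_1(k_1)\pi_2(k_2)\big)^2}{\pi_1(k_1)\pi_2(k_2)}.$$
Given $\delta\in(0,1)$, call the view *good* if the tags within each list are distinct and
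$$1\le|\mathcal L_i|\le2L,\qquad\min_k\pi_i(k)\ge\frac1{8L}\quad(i=1,2),\qquad(1-\delta)\gamma^2\le\chi^2\le2L^4\gamma^2.\tag{5}$$

**Lemma 3.** For every $\delta\in(0,1)$ there are $L$ and $\gamma_0>0$ such that the following holds for each fixed $\gamma<\gamma_0$.

(a) The feedback in Phase 2 has entropy $O(\log(1/P))$.

(b) On good views, the law of $(A_1,A_2)$ given $\mathcal O$ is within total variation distance $\varepsilon(\mathcal O)$ of $\pi$, where $\mathsf E\,\varepsilon(\mathcal O)=o(1)$.

(c) For small $P$, the view is good with probability at least $1-\delta$.

*Proof.* **Step 1: one list.** Condition on $\mathbf Y$, $K_i$, all codewords and tags, and the check bits of the indices other than $K_i$. Whether $B_{i,s}$ is a check bit or a private bit is decided by the earlier rounds, and either way it is a fresh fair bit. Hence $B_{i,1},\dots,B_{i,\tau}$ are i.i.d. fair and independent of all the conditioning variables.

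Given $\mathbf Y$, $K_i$ and these control bits, the indices $k\ne K_i$ are therefore listed independently of each other. Given also its codeword, $k$ is listed with probability $2^{-t_i(k)}\mathbf 1\{1\le t_i(k)\le\tau\}$. By (4),
$$\tfrac L2w_i(k)<2^{-t_i(k)}\le Lw_i(k).$$
Now $N_iw_i$ is the density of $p(\cdot|\mathbf Y)$ with respect to the law of an unsent codeword. So for any set $\mathcal A\subseteq\mathbb R^m$ depending on $\mathbf Y$, and counting $K_i$ too,
$$\mathsf E\,\#\{k\in\mathcal L_i:\mathbf x_i(k)\in\mathcal A\}\le(L+1)\Pr[\mathbf X_i\in\mathcal A].\tag{6}$$
Likewise, given $\mathbf Y$, the size of $\mathcal L_i\setminus\{K_i\}$ is binomial with mean between
$$\tfrac L2(1-1/N_i)\Pr[1\le t_i(K_i)\le\tau\mid\mathbf Y]\quad\text{and}\quad L.$$

By (3), $\Delta^{-1}\log w_i(K_i)\to-1$ in probability. Since $1/\log2<2$, we get $1\le t_i(K_i)\le\tau$ with probability $1-o(1)$. The binomial mean is thus at least $L/3$ with probability $1-o(1)$. Chebyshev's inequality gives
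$$\Pr\big[L/4\le|\mathcal L_i|\le2L\big]\ge1-144/L-o(1).\tag{7}$$

The set $\mathcal L_i\cup\{K_i\}$ is independent of the tags, and its size has bounded second moment. Its tags are therefore distinct with probability $1-O(P)$. If they are distinct and $1\le t_i(K_i)\le\tau$, then $K_i$ gets listed. Hence
$$\Pr[K_i\notin\mathcal L_i]=o(1).\tag{8}$$

**Step 2: parts (a) and (b).** The announcements to Transmitter $i$ can be written as a string of (round, tag) pairs followed by an end symbol. This is a prefix-free description over an alphabet of size $1+\tau\lceil1/P\rceil$. By (6), its expected length is at most $L+2$. This proves (a).

Given $(\Omega,\mathbf Y)$, the posterior of $(K_1,K_2)$ is proportional to $w_1w_2\Lambda$. Suppose that the tags in $\mathcal L_i$ are distinct and $k\in\mathcal L_i$. A transmitter holding $k$ sends $t_i(k)$ check bits, all matching the observed ones, and then private bits. The observed control bits thus have likelihood $2^{t_i(k)-\tau}$.

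So, given a good view and the event $(K_1,K_2)\in\mathcal L_1\times\mathcal L_2$, the pair $(A_1,A_2)$ has law exactly $\pi$. Take $\varepsilon(\mathcal O)$ to be the conditional probability that this event fails. Then (8) proves (b).

**Step 3: a change of measure.** Given $\mathbf Y$, corresponding coordinates of $\mathbf X_1$ and $\mathbf X_2$ have correlation $-r$, where
$$r^2=\frac{P_1P_2}{(1+P_1)(1+P_2)},\qquad mr^2\to\gamma^2.$$
Let $\mathbb Q$ be the law under which $\mathbf Y$ is drawn first, the two sent codewords are drawn *independently* from their conditional laws given $\mathbf Y$, and everything else is unchanged.

The true law has density $\Lambda(K_1,K_2)$ with respect to $\mathbb Q$. This density has second moment $(1-r^2)^{-m}\to e^{\gamma^2}$. For small $P$, the two laws are therefore within total variation distance
$$\tfrac12\sqrt{e^{\gamma^2}-1}+o(1)\le\gamma.\tag{9}$$
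The conclusions of Step 1 involve only $\mathbf Y$ and one user's variables, so they also hold under $\mathbb Q$.

**Step 4: dependence on the lists.** We work under $\mathbb Q$. Let $\mathbf g_i(k)$ be $\mathbf x_i(k)-\mathsf E[\mathbf X_i|\mathbf Y]$ divided by the conditional standard deviation of a coordinate of $\mathbf X_i$. Then
$$\log\Lambda=-\frac m2\log(1-r^2)-\frac{r^2(\|\mathbf g_1\|^2+\|\mathbf g_2\|^2)+2r\langle\mathbf g_1,\mathbf g_2\rangle}{2(1-r^2)}.$$

The vector $\mathbf g_i(K_i)$ is standard Gaussian given $\mathbf Y$. By (6), with probability $1-o(1)$ every listed $\mathbf g_i(k)$ has squared norm within $m^{3/4}$ of $m$, and a component of size at most $m^{1/8}$ along $\mathbf Y$.

Let $\boldsymbol\phi_i(k)$ be the unit vector along the component of $\mathbf x_i(k)$ orthogonal to $\mathbf Y$. On $\mathcal L_1\times\mathcal L_2$ define
$$G(k_1,k_2)=\sqrt m\,\langle\boldsymbol\phi_1(k_1),\boldsymbol\phi_2(k_2)\rangle .$$
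On the event just described, and provided that $\max|G|\le L^2$,
$$\log\Lambda=-\gamma^2/2-\gamma G+o(1)\quad\text{uniformly on }\mathcal L_1\times\mathcal L_2.\tag{10}$$

Given $(\mathbf Y,K_1,K_2)$, the codewords are independent isotropic Gaussians centered at multiples of $\mathbf Y$. Phase 2 uses them only through their weights, which depend only on $\|\mathbf x_i(k)\|$ and $\langle\mathbf x_i(k),\mathbf Y\rangle$. Consequently, given $\mathbf Y$, the lists and the weights, the listed directions are independent and uniform on the unit sphere of $\mathbf Y^\perp$.

The entries of $G$ are then pairwise independent; for two entries sharing a direction, condition on that direction. They have mean $0$, variance $m/(m-1)$, and fourth moment at most $4$.

Suppose that both list sizes lie in $[L/4,2L]$. Normalize $v_i$ to a distribution $\bar v_i$ on $\mathcal L_i$. By (4), its entries lie in $[1/(4L),8/L]$. Take all norms and averages with respect to $\bar v_1\times\bar v_2$. Let $G_{\rm r}$, $G_{\rm c}$ and $\bar G$ be the row, column and overall averages of $G$, and put $G^\circ=G-G_{\rm r}-G_{\rm c}+\bar G$. Then
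$$\|G\|^2\ge\|G^\circ\|^2\ge\|G\|^2-\|G_{\rm r}\|^2-\|G_{\rm c}\|^2.$$

By pairwise independence, $\|G\|^2$ has mean at least $1$ and variance at most $256/L^2$. Each of $\|G_{\rm r}\|^2$ and $\|G_{\rm c}\|^2$ has mean at most $16/L$. Moreover, $\max|G|>L^2$ has probability at most $8/L^2$.

Together with (7), these bounds let us choose $L$, depending only on $\delta$, so that the following all hold with $\mathbb Q$-probability at least $1-\delta/2-o(1)$: both list sizes lie in $[L/4,2L]$, the tags in each list are distinct, $\max|G|\le L^2$, (10) holds, and
$$1-\delta/2\le\|G^\circ\|^2\le L^4.$$

On this event $\pi\propto\bar v_1\bar v_2e^{-\gamma G+o(1)}$. Taylor expansion gives
$$\frac{\pi_i}{\bar v_i}=1+O_*(\gamma)+o(1),\qquad\frac{\pi}{\pi_1\pi_2}=1-\gamma G^\circ+O_*(\gamma^2)+o(1),$$
with constants depending only on $L$. Thus $\chi^2=\gamma^2\|G^\circ\|^2+O_*(\gamma^3)+o(1)$, and (5) holds for small $\gamma$ and then small $P$. Taking also $\gamma_0\le\delta/4$ and using (9) proves (c). ∎

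### D. Phase 3: converting dependence into rate

This phase occupies $2LT$ channel uses. The receiver first announces whether the view is good. If it is not, the transmitters stay silent.

For a good view, take the singular value decomposition
$$\frac{\pi(k_1,k_2)}{\pi_1(k_1)\pi_2(k_2)}=1+\sum_{j=1}^d\kappa_jf_{1,j}(k_1)f_{2,j}(k_2).$$
Here $d<2L$, $\kappa_j>0$ and $\sum_j\kappa_j^2=\chi^2$. The functions $f_{i,1},\dots,f_{i,d}$ are orthonormal and have mean zero under $\pi_i$. Under $\pi$ we have $\mathsf E f_{1,j}f_{2,j'}=\kappa_j\mathbf 1\{j=j'\}$. By (5), $|f_{i,j}|\le\sqrt{8L}$ and $\kappa_j=O_*(\gamma)$.

We first describe an ideal version with real-valued feedback. In channel use $(j,t)$, for $1\le j\le d$ and $1\le t\le T$, Transmitter $i$ sends
$$X_{i,j,t}=\sqrt{\kappa_j/T}\,f_{i,j}(A_i)-\mu_{j,t},\qquad\mu_{j,t}=\frac{\kappa_j}T\sum_{s<t}\tilde Y_{j,s}.\tag{11}$$
The receiver supplies the offsets $\mu_{j,t}$. It adds $2\mu_{j,t}$ to its output to obtain
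$$\tilde Y_{j,t}=S_{j,t}+Z_{j,t},\qquad S_{j,t}=\sqrt{\kappa_j/T}\,\big(f_{1,j}(A_1)+f_{2,j}(A_2)\big).$$
The remaining channel uses are idle.

**Lemma 4.** Fix a good view, let $(A_1,A_2)\sim\pi$, and let $\gamma$ be small in terms of $L$ and $T$. Let $e_i^\circ$ be the expected energy of Transmitter $i$ in the ideal version. Then
$$I(A_1A_2;\tilde{\mathbf Y})-\frac{e_1^\circ+e_2^\circ}2\ge\frac{T-1}{2T}\,\chi^2-O_*(\gamma^3).$$

*Proof.* The vector $\mathbf S\in\mathbb R^{dT}$ has mean zero, and $\|\mathbf S\|^2=O_*(\gamma)$. The nonzero eigenvalues of its covariance matrix $\Sigma$ are $2\kappa_j(1+\kappa_j)$.

The density of $\tilde{\mathbf Y}$ relative to that of the noise $\mathbf Z$ is
$$1+u(\mathbf z)=\mathsf E\,e^{\langle\mathbf S,\mathbf z\rangle-\|\mathbf S\|^2/2}.$$
Since $\mathsf E\mathbf S=0$, Taylor's theorem gives $|u(\mathbf z)|\le O_*(\gamma)e^{2\|\mathbf z\|}$. Hence $\mathsf E|u(\mathbf Z)|^3=O_*(\gamma^3)$. Also $\mathsf Eu(\mathbf Z)=0$ and, with $\mathbf S'$ an independent copy of $\mathbf S$,
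$$\mathsf E\,u(\mathbf Z)^2=\mathsf E\,e^{\langle\mathbf S,\mathbf S'\rangle}-1=\tfrac12\operatorname{tr}\Sigma^2+O_*(\gamma^3).$$
For $u\ge-1$ we have $(1+u)\log(1+u)\le u+u^2/2+|u|^3$. Therefore
$$\begin{aligned}I(A_1A_2;\tilde{\mathbf Y})&=\tfrac12\operatorname{tr}\Sigma-D(P_{\tilde{\mathbf Y}}\|P_{\mathbf Z})\\&\ge\tfrac12\operatorname{tr}\Sigma-\tfrac14\operatorname{tr}\Sigma^2-O_*(\gamma^3)=\sum_j\kappa_j-O_*(\gamma^3).\end{aligned}\tag{12}$$

For the energy, put $\eta=(t-1)\kappa_j/T$. The input (11) equals $\sqrt{\kappa_j/T}$ times
$$f_{i,j}-\eta(f_{1,j}+f_{2,j})-\sqrt\eta\,\xi,$$
where $\xi$ is standard Gaussian and independent of $(A_1,A_2)$. This expression has second moment
$$1-2\eta(1+\kappa_j)+2\eta^2(1+\kappa_j)+\eta=1-\eta+O_*(\gamma^2).$$
Summing over $t$ and $j$ gives
$$e_i^\circ=\sum_j\kappa_j-\frac{T-1}{2T}\chi^2+O_*(\gamma^3).$$
Subtracting this from (12) proves the lemma. ∎

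In the actual scheme, the receiver feeds back the table of values $\sqrt{\kappa_j/T}f_{i,j}(k)$ and, before each channel use, the offset. Each number is replaced by the nearest multiple of $P$ in $[-1/P,1/P]$. There are $O(1)$ numbers, so this costs $O(\log(1/P))$ nats.

The receiver removes the quantized offsets exactly. Given $\mathcal O$, its outputs are thus equivalent to $\tilde{\mathbf Y}=\hat{\mathbf S}(A_1,A_2)+\mathbf Z$, where $\|\hat{\mathbf S}-\mathbf S\|=O(P)$. Phase 3 therefore contributes $J_3=I(A_1A_2;\tilde{\mathbf Y}|\mathcal O)$ to $J$. Let $e_1,e_2$ be its actual expected energies.

Two observations connect the actual and ideal versions, uniformly over good views.

- The signal takes at most $4L^2$ values in a bounded set of bounded dimension. The mutual information across additive Gaussian noise is uniformly continuous in these values and their probabilities.
- Given $(A_1,A_2)$, the unquantized offsets are Gaussian with bounded means and variances. So the conditional expected energies are $O(1)$, and quantization changes them by $o(1)$.

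Combining these with Lemma 3(b), (c) and Lemma 4, we get $e_i=O(1)$ and
$$J_3-\frac{e_1+e_2}2\ge(1-\delta)^2\,\frac{T-1}{2T}\,\gamma^2-O_*(\gamma^3)-o(1).\tag{13}$$

### E. Proof of Theorem 1

The inner scheme has
$$n_0=m+2LT,\qquad\ell=2\tau,\qquad E_i=mP_i+e_i,\qquad H(F)=O(\log(1/P)).$$
Apply Lemma 1 with $n'=\lceil P^{-7/4}\rceil$. Then $P_i'=P_i(1+o(1))$. So $n'C(P_i')$ has order $P^{-3/4}$, which exceeds $\ell=O(P^{-2/3})$ for small $P$.

Also $n'=o(m)$, so $\bar nP_1P_2\to\gamma^2$. The condition $H(F)<\bar nR_{\rm fb}$ therefore holds whenever $R_{\rm fb}\ge cP^2\log(1/P)$, for a suitable $c$.

Since $P_i'\ge P_i-e_i/n'$ and $C$ is increasing with slope at most $1/2$,
$$n'C(P_1'+P_2')\ge n'C(P_\Sigma)-\frac{e_1+e_2}2.$$
Lemmas 1 and 2, together with $2LT\,C(P_\Sigma)=o(1)$, now give
$$\bar n\big(C_\Sigma(R_{\rm fb})-C(P_\Sigma)\big)\ge J_3-\frac{e_1+e_2}2-o(1).$$
Dividing by $\bar nP_1P_2/2$ and using (13),
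$$\Gamma(R_{\rm fb})\ge(1-\delta)^2(1-1/T)-O_*(\gamma)-o(1).$$
Choose $\delta=\epsilon/5$ and $T\ge5/\epsilon$. Then take $L$ from Lemma 3, then $\gamma$ small, and finally $P_0$ small. This gives $\Gamma\ge1-\epsilon$.

By (1), some achievable pair then has sum at least $C(P_1)+C(P_2)-\epsilon P_1P_2$. Each of its rates satisfies $R_i\le C(P_i)$, so each also satisfies $R_i\ge C(P_i)-\epsilon P_1P_2$. ∎

## V. Proof of the Converse

If $2R_{\rm fb}\ge P_1P_2$, Theorem 2 follows from (1). If $R_{\rm fb}=0$, it is the no-feedback bound. Otherwise put
$$\nu=\sqrt{P_1P_2/(2R_{\rm fb})}>1.$$
Fix a code of length $n$, and define $\bar P\ge0$ by
$$nC(\bar P)=I(M_1M_2;Y^n)=h(Y^n)-\tfrac n2\log2\pi e.$$

Let $V_t=Y_t+Z_t'$, where the $Z_t'$ are i.i.d. $\mathcal N(0,\nu-1)$ and independent of everything else. Let $W_t=(V^{t-1},F^{t-1})$. Conditioning on $F_t$ raises a mutual information by at most $\log|\mathcal F_t|$. Hence
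$$\begin{aligned}I(M_1;M_2|W_{t+1})-I(M_1;M_2|W_t)\le{}&\log|\mathcal F_t|+h(V_t|M_1W_t)+h(V_t|M_2W_t)\\&-h(V_t|M_1M_2W_t)-h(V_t|W_t).\end{aligned}\tag{14}$$
Because the messages are independent, the left-hand sides sum to a nonnegative number.

The pair $(M_i,W_t)$ determines $X_{i,t}$. Therefore $h(V_t|M_1M_2W_t)=\frac12\log2\pi e\nu$ and, by concavity of the logarithm,
$$\frac1n\sum_th(V_t|M_iW_t)\le\tfrac12\log2\pi e(\nu+P_{3-i}).$$

Next, $W_t$ is a function of $Y^{t-1}$ and $Z_1',\dots,Z_{t-1}'$. The conditional entropy power inequality [15] gives
$$h(V_t|W_t)\ge h(V_t|Y^{t-1})\ge\tfrac12\log\big(e^{2h(Y_t|Y^{t-1})}+2\pi e(\nu-1)\big).$$
The right-hand side is convex in $h(Y_t|Y^{t-1})$, so its average over $t$ is at least $\frac12\log2\pi e(\nu+\bar P)$.

Summing (14) thus yields
$$\nu(\nu+\bar P)\le e^{2R_{\rm fb}}(\nu+P_1)(\nu+P_2).$$
Using $1-e^{-2R_{\rm fb}}\le2R_{\rm fb}$ and the value of $\nu$,
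$$\begin{aligned}1+\bar P&\le e^{2R_{\rm fb}}\Big(1+P_\Sigma+2R_{\rm fb}\nu+\frac{P_1P_2}\nu\Big)\\&=e^{2R_{\rm fb}}\Big(1+P_\Sigma+2\sqrt{2P_1P_2R_{\rm fb}}\Big).\end{aligned}$$
Hence $C(\bar P)\le R_{\rm fb}+C(P_\Sigma)+\sqrt{2P_1P_2R_{\rm fb}}$. Fano's inequality completes the proof. ∎

## VI. Example: the Symmetric Gaussian MAC

Let $P_1=P_2=P$. Denote by $\mathcal R_{\rm G}$ the region of [6, Sec. V, (25)], taken over all admissible parameters. It is the evaluation of [6, Thm. 1] for the jointly Gaussian auxiliary variables proposed there. The next statement concerns this region only, not other choices of auxiliary variables.

**Proposition 1.** For every $P>0$, if
$$R_{\rm fb}\le C\Big(\frac1{3P+2P^2}\Big),$$
then every pair in $\mathcal R_{\rm G}$ satisfies $R_1+R_2\le C(2P)$.

*Proof.* We use the parameters of [6], with unit channel noise. They satisfy $\alpha,\beta>0$, $\alpha+\beta<1$, $\theta\in[0,1]$ and $|\lambda|\le1$. The condition imposed there on $\lambda$ implies $\lambda\le P$. Put
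$$\frac1{\nu_i}=\frac1{\sigma_{12}^2}+\frac1{\sigma_i^2},\qquad u=1-(1-\alpha-\beta)\theta,\qquad v=P\Big(u-\frac{\beta^2\theta^2\lambda^2}u\Big).$$
Since $u\ge\beta\theta$, we have $v\ge0$.

In the feedback constraint [6, (25a)], the first term and the $i$-th summand add up to $C((1+v)/\nu_i)$. So $R_{\rm fb}\ge C(1/\nu_i)$, and the hypothesis forces
$$1+\nu_i\ge(1+P)(1+2P).$$

Keep only the first argument of each minimum in [6, (25e)], and use $C(x)\le x/2$. This gives
$$\begin{aligned}R_1+R_2&\le C\big(2P(1-\theta)\big)+\sum_{i=1}^2\frac{P\theta\,(\alpha+\beta(1+\lambda))}{2(1+\nu_i)}\\&\le C\big(2P(1-\theta)\big)+\frac{P\theta}{1+2P}\\&\le C(2P),\end{aligned}$$
where the last step is the concavity of $C$. ∎

**Remark 3.** The Shaviv-Steinberg region contains the no-feedback region. So in the range of Proposition 1, $\mathcal R_{\rm G}$ cannot have a strictly larger sum-rate than theirs. For two bits of feedback per channel use, [6] conjectures a strictly larger sum-rate for all $P<14$. Proposition 1 rules this out for all $P\le0.02$.

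**Remark 4.** For any fixed $R_{\rm fb}>0$ and $P\to0$, the sum-rates in $\mathcal R_{\rm G}$ are at most $P-P^2+O(P^3)$. By Theorem 1, the sum-capacity is
$$C_\Sigma(R_{\rm fb})=P-\tfrac12P^2+o(P^2),$$
the same as with perfect feedback. The expansion remains valid whenever $R_{\rm fb}/(P^2\log(1/P))\to\infty$. By Theorem 2, it falls back to $P-P^2+o(P^2)$ whenever $R_{\rm fb}/P^2\to0$.
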